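# The Objective Part of Monoculture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements of monoculture depend on a null model, which says how much of the agreement between models is due to the questions. Jo, Garg and Raghavan showed that a rich enough null explains any agreement away. We determine how far this subjectivity extends.

Suppose that $m$ models answer $n$ questions of $k$ unlabeled types, and that no source of shared error reaches more than $s$ models. We prove that the residual covariance between models can be consistently estimated, without choosing a null, **if and only if $m\gg s\log k$ and $n\gg k/\log k$**. The result covers binary, multiple-choice and embedded text outputs, and needs no separation between types. We also construct one sequence of matrices, computed by pairing up questions, that approximates the conclusions of all such nulls. For arbitrary data, a single observable number certifies that a given null agrees with this sequence.

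## 1 Introduction

Separately trained language models often make the same mistakes [3, 4]. Such agreement can harm the people that the models evaluate [2, 5], so auditors would like to measure it. Some agreement is innocent, however, because a hard question is hard for everyone.

Jo, Garg and Raghavan [1] showed how much rests on this distinction. Adding item difficulty to the null model removes much of the monoculture that earlier studies reported. A sufficiently expressive null removes all of it, and changing the population of models changes the answer again. They recommend comparing results across reasonable nulls, and leave the choice of a null for free-form text open. This raises two questions:

1. Is there a conclusion that all reasonable nulls must share, including nulls that nobody has thought of?
2. If so, how many models and questions are needed to find it?

**What makes a null reasonable?** Some restriction is necessary, by [1, Theorem 1]. We describe a null by two numbers. The first is the number $k$ of question *types* that it distinguishes. The second is its *reach* $s$: the largest number of models affected by any source of randomness that the null leaves unexplained. Conditional independence is the case $s=1$. A base checkpoint or training set shared by $s$ models gives reach $s$. We assume no link function or parametric form, and we observe neither the types nor which models share what.

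**Our contributions.** Section 2 gives two examples of what can go wrong. The rest of the paper shows that these are the only obstructions.

- **The choice of null reduces to one number** (Theorem 2). If two nulls each have $s\log k\ll m$ and have the same mean squared error, then they have nearly the same residual covariance matrix.
- **There is a universal null ladder** (Theorem 3). Pairing up similar questions and subtracting their outputs recovers this matrix. The ladder also covers item response theory (IRT) models of dimension $K\ll m/s$, with arbitrary monotone links. It comes with a certificate that is valid for every distribution of outputs.
- **The thresholds are $m\gg s\log k$ and $n\gg k/\log k$** (Theorem 6, our main result). In particular, monoculture can be measured even when almost every question in the benchmark is the only one of its type.

The closest guarantee we know is due to Lee and Gu [6], who recover dependent blocks in a latent class model. They estimate more than we do, but require a Gaussian copula, balanced and separated classes, and $n\gtrsim k^2$. Their rank condition also forces $m\gtrsim k$. Appendix A discusses other related work and the origins of our techniques.

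## 2 Two Obstructions

### 2.1 Preliminaries

**Setup.** A random question produces outputs $Y=(Y_1,\dots,Y_m)$ with law $P$. Each $Y_j$ lies in the unit ball of $\mathbb R^p$, and no bound below depends on $p$. Thus $Y_j$ may be a correctness sign, a one-hot answer, or a text embedding. We observe independent copies $Y^1,\dots,Y^n$. Let $\mathcal B$ be the product of the $m$ unit balls, and write
$$\langle u,v\rangle=\frac1m\sum_j u_j\cdot v_j,\qquad \|u\|^2=\langle u,u\rangle,\qquad \Gamma(u)=(u_j\cdot u_\ell)_{j,\ell\le m}.$$
Logarithms are natural, and $\lesssim$ hides absolute constants.

**Definition 1 (Null and verdict).** A *null* is any random variable $Z$ jointly distributed with $Y$. It records what the analyst treats as a property of the question. Its prediction is $\mu=\mathbb E[Y\mid Z]$ and its residual is $\xi=Y-\mu$. Its *verdict* and mean squared error are
$$C_Z=\mathbb E\,\Gamma(\xi),\qquad \operatorname{mse}(Z)=\mathbb E\|\xi\|^2=\tfrac1m\operatorname{tr}C_Z .$$

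The verdict is the population version of the residual covariance in [1]. Our bounds pass to residual correlations when the residual variances are bounded below.

**Definition 2 (Types and reach).** A null has *$k$ types* if it takes at most $k$ values. It has *reach $s$* if, given $Z$, the outputs are functions of finitely many independent random variables, each of which enters at most $s$ outputs.

**Comparing verdicts.** An average over all pairs of models is too weak a measure, since only about $s/m$ of the pairs may be related. For symmetric $A$, we use the normalized nuclear norm $\|A\|_*=\frac1m\sum_i|\lambda_i(A)|$. Signed permutation matrices are orthogonal, so
$$\frac1m\sum_j|A_{j,\pi(j)}|\le\|A\|_*\quad\text{for every permutation }\pi. \tag{1}$$
The norm therefore controls the average error even when every model is paired with a close relative. If an analyst uses miscalibrated predictions $\hat\mu(Z)$, the verdict moves by $\mathbb E\|\hat\mu-\mu\|^2$ in this norm.

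### 2.2 Example 1: Each bit in the null can erase one family

Take $r$ disjoint families of $s$ models. On each question, each family draws a fair sign and all its members output that sign. The remaining models output $+1$.

The constant null reports covariance one within each family. The null that records all $r$ signs has $k=2^r$ types and reports zero. Both have reach $s$, and their verdicts are $s\log_2 k/m$ apart. No number of questions can decide between them.

### 2.3 Example 2: A type seen once is ambiguous

Let $\lceil\log_2k\rceil$ models spell out a label for the question's type. Arrange the others in pairs of twins that always output the same sign. Any leftover model outputs $+1$. In a *live* type, each pair draws a fresh fair sign for every question. In a *frozen* type, these signs are drawn once and then fixed.

The verdict on each pair of twins is the total probability of the live types. Yet one question from a frozen type looks exactly like one question from a live type.

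### 2.4 Discussion

The first example calls for more models, and the second for more questions. The second suggests that most types must be seen twice, which would require $n\gtrsim k$. We will see that fewer questions suffice, even without labels.

## 3 Agreement of Null Models

All proofs are in Appendix B. We state the results for arbitrary nulls, using two quantities.

**Definition 3 (Gain and quantization error).** The *gain* $g_Z(L)$ is the largest improvement available from splitting each type into $L$ parts:
$$g_Z(L)=\sup_U\{\operatorname{mse}(Z)-\operatorname{mse}(Z,U)\}=\sup_U\mathbb E\big\|\mathbb E[\xi\mid Z,U]\big\|^2 .$$
Here $U$ is jointly distributed with $(Z,Y)$ and takes at most $L$ values. The *quantization error* is $\Delta_Z(k)=\inf_{|\mathcal C|\le k}\mathbb E\operatorname{dist}(\mu,\mathcal C)^2$. It is zero if $Z$ has $k$ types.

**Lemma 1.** *If $Z$ has reach $s$, then $g_Z(L)\le 2s\log L/m$.*

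### 3.1 One number determines the verdict

**Theorem 2.** *Let $Z,Z'$ be nulls for the same law $P$. Put $h=\inf_k\{g_Z(k)+\Delta_{Z'}(k)\}$, and define $h'$ by exchanging $Z$ and $Z'$. Then*
$$\|C_Z-C_{Z'}\|_*\le\min\Big\{h+h',\ |\operatorname{mse}(Z)-\operatorname{mse}(Z')|+2\min(h,h')\Big\}.$$
*In particular, suppose the nulls have $k,k'$ types and reaches $s,s'$. With $\rho=s\log k/m$ and $\rho'=s'\log k'/m$,*
$$\|C_Z-C_{Z'}\|_*\le \frac{2(s\log k'+s'\log k)}{m}, \tag{2}$$
$$\|C_Z-C_{Z'}\|_*\le|\operatorname{mse}(Z)-\operatorname{mse}(Z')|+4\sqrt{\rho\rho'}. \tag{3}$$

Inequality (2) compares analysts who work at similar scales. Inequality (3) is also useful across scales, as when one analyst treats a vendor's habits as monoculture and another absorbs them into question difficulty. If $\rho$ and $\rho'$ are small, their disagreement about the whole matrix is essentially the difference between its traces.

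The constant 4 cannot be lowered below $2/\log2>2.88$. To see this, take $2r$ families in Example 1 and let the two nulls record disjoint sets of $r$ signs.

### 3.2 A universal null ladder

The ladders in [1] are chosen by the analyst. The following one is determined by $P$.

**Definition 4 (Matching ladder).** For even $N$, draw $N$ questions. Let $\tau$ be a perfect matching of them that minimizes $\sum_i\|Y^i-Y^{\tau(i)}\|^2$, with ties broken by a fixed rule. Set
$$M_N=\mathbb E\Big[\frac1{2N}\sum_{i=1}^N\Gamma\big(Y^i-Y^{\tau(i)}\big)\Big],\qquad \operatorname{mse}_N=\tfrac1m\operatorname{tr}M_N .$$

One estimates $M_N$ in polynomial time by averaging over disjoint blocks of questions. The first rung $M_2$ is the raw covariance, which is the verdict of a capability-only null. For finite output spaces, $M_N\to0$ as $N\to\infty$.

**Theorem 3.** *The following hold for every law $P$ and all even $N,N'$.*

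*(a) (Universality.) For every null $Z$ and every $k$,*
$$\|M_N-C_Z\|_*\le 2\Delta_Z(k)+\frac{2k}N+8\sqrt{g_Z(N)} .$$
*For a null with $k$ types and reach $s$, this is at most $2k/N+12\sqrt{s\log N/m}$.*

*(b) (Certificate.) For every null $Z$ with $k$ types,*
$$\|M_N-C_Z\|_*\le\frac{2k}N+8\sqrt{\operatorname{mse}(Z)-\operatorname{mse}_{N'}+2kN/N'} .$$

*(c) (Most scales are objective.) Let $D_k$ be the infimum of $\operatorname{mse}(Z)$ over nulls with $k$ types, and let $\varepsilon>0$. For all but at most $1/\varepsilon$ of the scales $k=2^{5^t}$, $t=0,1,\dots$, every null with $k$ types and $\operatorname{mse}(Z)\le D_k+\varepsilon$ satisfies*
$$\|M_N-C_Z\|_*\le 2/k+12\sqrt\varepsilon\qquad\text{whenever } k^2\le N\le k^4 .$$

Parts (b) and (c) make no assumption about reach. By (b), a null with $k\gg1$ types that fits about as well as rung $k^4$ has nearly the verdict of rung $k^2$. By (c), near-optimal nulls pass this check at most scales. For binary outputs, (c) has content when $\log m\gg1/\varepsilon$.

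Part (a) also covers continuous nulls. For $p=1$, call $Z=(a,b)\in\mathbb R^K\times\mathbb R$ a *$K$-dimensional IRT null* if $\mu_j=\varphi_j(a^\top\theta_j+b)$ for some vectors $\theta_j$ and nondecreasing functions $\varphi_j:\mathbb R\to[-1,1]$. The law of $Z$ is arbitrary.

**Corollary 4.** *Every $K$-dimensional IRT null of reach $s$ satisfies*
$$\|M_N-C_Z\|_*\lesssim N^{-1/(K+2)}+\sqrt{s\log N/m}.$$
*If $0<u=sK/m\le1/2$, any two such nulls for the same law satisfy $\|C_Z-C_{Z'}\|_*\lesssim u\log(1/u)$. A distance of order $u$ occurs already with probit links.*

**Connection to the experiments of [1].** The IRT dimension at which verdicts of reach $s$ become subjective is of order $m/s$, the number of independent families. For a population drawn from a single vendor or model class, this number may be one.

## 4 Sufficiency of Population

### 4.1 Changing the population

**Proposition 5.** *(a) Suppose two populations share $m_0$ models and face the same distribution of questions. Give each its own null, with $k,k'$ types and reaches $s,s'$. Then the verdicts on the shared models satisfy (2) and (3), with $m_0$ in place of $m$.*

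*(b) Suppose the matching in Definition 4 is computed from only $m_0$ models, sampled uniformly with replacement. Then Theorem 3(a) holds for the full $m\times m$ matrix, with $4\sqrt{\log N/m_0}$ added to the bound.*

### 4.2 How many models and questions are needed?

For an estimator $\widehat C$ based on $n$ questions, define
$$\operatorname{err}(\widehat C,Z)=\max_\pi\frac1m\sum_j\mathbb E\big|(\widehat C-C_Z)_{j,\pi(j)}\big|,\qquad R(n,m,k,s)=\inf_{\widehat C}\sup_{(Z,Y)}\operatorname{err}(\widehat C,Z).$$
The maximum is over permutations, and the supremum is over joint laws with $k$ types and reach $s$. The estimator never sees $Z$. It must therefore approximate the verdict of every such null that is compatible with $P$.

**Theorem 6 (Main result).** *Along any sequence of integers with $k\ge2$ and $2\le s\le m$,*
$$R(n,m,k,s)\to0\quad\Longleftrightarrow\quad \frac{s\log k}{m}\to0\ \text{ and }\ \frac{k}{n\log k}\to0 .$$
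*Moreover,*
$$\min\Big\{1,\ \frac{s\log k}m+\frac k{n\log k}+\frac1{\sqrt n}\Big\}\ \lesssim\ R\ \lesssim\ \frac{s\log k}m+\frac kn+\frac1{\sqrt n}. \tag{4}$$
*The lower bound uses only binary outputs and off-diagonal entries.*

The two sides of (4) give the exact rate when $n\ge k^2$. The hard part of the equivalence is the range $k/\log k\ll n\lesssim k$, where a typical question may have no partner of its own type. We handle it with a result that holds for every law.

**Theorem 7.** *Let $0<\varepsilon<1$ and $\log n\ge4000/\varepsilon^2$. There is a randomized estimator, depending only on $n$ and $\varepsilon$, such that for every $P$, every $k$ and every null $Z$ with $k$ types,*
$$\operatorname{err}(\widehat C,Z)\lesssim\varepsilon+\frac{\sqrt{g_Z(n^2)}}{\varepsilon}+\frac{k}{\varepsilon^4\,n\log n}.$$
*It uses polynomially many arithmetic operations and projections onto the convex hull of at most $n$ points.*

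The idea is as follows. With a benchmark $\log n$ times larger, we could approximate a question's prediction $\mu$ by a short walk, each step moving toward another question that correlates with the current residual. We simulate this walk in expectation, using signed weights on the questions that we do have.

These weights are large, so the simulation is useless if one rare question can redirect many walks. We prevent this geometrically. A question $x$ may influence only those questions that lie beyond a hyperplane separating $x$ from a reference sample. Every such region has small probability. Yet the region usually contains the questions of the same type as $x$, unless the reference sample already predicts that type well.

## 5 What does this mean in practice?

> **Guidelines**
>
> 1. **Count independent lineages.** Compare $m/s$ with $\log k$, or with the IRT dimension. Duplicating every model does not change this ratio.
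> 2. **Report the matching ladder.** It needs no link function, and for text it needs only an embedding. Independence nulls have diagonal verdicts, so large off-diagonal averages (1) for $M_N$ rule out all such nulls with $k\ll N$ types at once, provided $\log N\ll m$.
> 3. **Report mean squared error with the correlations.** By (3), it locates a verdict among all competing verdicts with small $s\log k/m$.

### 5.1 Conclusion

Monoculture of reach $s$ has a value shared by all nulls with $k$ types precisely when $s\log k\ll m$. That value can be learned precisely when $n\gg k/\log k$.

**Limitations & Future Work.** An error shared by a constant fraction of all models can be absorbed by one bit of the null, and so remains a matter of interpretation. For text, the embedding is still a choice. The constants in Theorem 7 are far too large for practical use, and we report no experiments. The exact rate between the bounds in (4) is open.

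## A Other Related Work

**Weakly dependent residuals.** The idea that common structure can be separated from local dependence in a large population is classical. It underlies approximate linear factor models [7, 8] and the theory of infinitely long tests [9, 10]. Feng [11] treats nonlinear factors by nearest neighbors, under a condition that the observations are informative about the latent variables. As noted there, Euclidean neighbors are distorted by unequal noise levels. A perfect matching avoids this, because every question's noise enters its cost equally often.

**Differencing and decompositions.** Estimating noise by differencing similar observations is a standard idea [12]. The scalar $\operatorname{mse}_N$ is a non-bipartite relative of the $k$-variance [13]. Low-entropy decompositions [14] make covariances small on average over all pairs, which is compatible with large covariances inside small families. Theorem 3(c) uses the energy-increment argument of regularity lemmas [15].

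**Sublinear estimation.** Signed extrapolation and the rate $k/\log k$ come from estimating unseen species, where labels are observed [16, 17, 18]. Our polynomial and our moment-matching priors follow the method of [18]. Kong and Valiant [19] estimate unexplained variance from few samples in regression with observed covariates. The upper bound in (4) uses a standard least-squares argument, as in [20], and the walk in Theorem 7 is of Frank–Wolfe type. The new step there is to extrapolate an adaptive walk among unlabeled, unseparated types while controlling its variance in every dimension.

## B Additional Results and Proofs

Below, $W$ ranges over symmetric $m\times m$ matrices of operator norm at most one, acting by $(Wu)_j=\sum_\ell W_{j\ell}u_\ell$. Then
$$\|Wu\|\le\|u\|,\qquad \tfrac1m\operatorname{tr}(W\Gamma(u))=\langle u,Wu\rangle,\qquad \|A\|_*=\sup_W\tfrac1m\operatorname{tr}(WA).$$

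### B.1 Additional Results

**Lemma 8 (Selection).** *Let $\omega$ be independent of $(Z,Y)$, let $U$ take at most $L$ values, and let $V$ be a bounded function of $(Z,\omega,U)$. Then*
$$|\mathbb E\langle\xi,V\rangle|\le\big(g_Z(L)\,\mathbb E\|V\|^2\big)^{1/2}.$$
*If $v_1,\dots,v_L$ are functions of $(Z,\omega)$ of norm at most one, then $\mathbb E\max_a|\langle\xi,v_a\rangle|\le\sqrt{g_Z(2L)}$.*

*Proof.* Given $\omega$, the pair $(Z,Y)$ has its original law, so $\mathbb E\|\mathbb E[\xi\mid Z,\omega,U]\|^2\le g_Z(L)$. Apply Cauchy–Schwarz. For the second claim, let $U$ record the maximizing index and sign. ∎

**Lemma 9 (Plug-in).** *For any bounded random vector $F$,*
$$\|\mathbb E\,\Gamma(Y-F)-C_Z\|_*\le\mathbb E\|F-\mu\|^2+2\sup_W|\mathbb E\langle\xi,W(F-\mu)\rangle| .$$

*Proof.* Expand $\langle Y-F,W(Y-F)\rangle$ using $Y-F=\xi-(F-\mu)$. ∎

**Lemma 10 (Extrapolation weights).** *For each odd $d\ge1$, there are numbers $c_r$ with $c_0=1$, $|c_r|\le6^d$, and $c_r=0$ for $r\ge d$, such that $q(x)=e^{-x}\sum_rc_rx^r/r!$ satisfies, for all $x>0$,*
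$$0\le q(x)\le\min\Big\{1,\frac2{dx}\Big\},\qquad 1-q(x)\le Bx,\qquad\text{where } B=1+2\cdot6^d .$$

*Proof.* Let $T_d$ be the Chebyshev polynomial, and define
$$F(x)=\frac{1-T_d(1-x/d)}{dx}=\sum_{r<d}\frac{c_rx^r}{r!}.$$
Since $T_d'(1)=d^2$, we have $c_0=1$. On $[-1,1]$ we have $|T_d|\le1$ and $|T_d'|\le d^2$. This gives the first pair of bounds for $x\le2d$. For $x>2d$, oddness gives
$$1\le-T_d(1-x/d)\le(2x/d)^d\le e^x,$$
so again $0\le q(x)\le2/(dx)\le1$.

The Chebyshev recurrence gives $|T_d(z)|\le5^d$ for complex $|z|\le2$. Hence $|F|\le6^d$ on the circle $|x|=d$, and Cauchy's estimate gives $|c_r|\le r!\,6^d/d^r\le6^d$. Finally,
$$1-q(x)=e^{-x}\sum_{r\ge1}(1-c_r)x^r/r!\le B(1-e^{-x})\le Bx.\qquad∎$$

### B.2 Proofs for Section 3 and Proposition 5

**Proof of Lemma 1.** We use Finner's inequality [21]: if $F_j\ge0$ are functions of independent variables, each of which enters at most $s$ of the functions, then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^s)^{1/s}$. Apply it given $Z$, with $F_j=\exp(v_j\cdot\xi_j/m)$. Hoeffding's lemma then gives
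$$\mathbb E[e^{\langle v,\xi\rangle}\mid Z]\le e^{\sigma^2\|v\|^2/2},\qquad\sigma^2=s/m. \tag{5}$$
Given $Z$, suppose that $\{U=u\}$ has probability $w>0$, and let $v=\mathbb E[\xi\mid Z,U=u]$. Jensen's inequality and (5), applied to $v/\sigma^2$, give $we^{\|v\|^2/\sigma^2}\le e^{\|v\|^2/(2\sigma^2)}$. Thus $\|v\|^2\le2\sigma^2\log(1/w)$. Averaging gives the result, since the conditional entropy of $U$ is at most $\log L$. ∎

**Proof of Theorem 2.** Couple $Z$ and $Z'$ to be independent given $Y$. Fix a set $\mathcal C$ of at most $k$ points, and let $U$ index the point nearest to $\mu'=\mathbb E[Y\mid Z']$. The law of total covariance gives
$$C_Z=C_{(Z,U)}+A\preceq C_U+A=C_{Z'}+A'+A,$$
where $A,A'\succeq0$, $\frac1m\operatorname{tr}A\le g_Z(k)$, and
$$\tfrac1m\operatorname{tr}A'=\mathbb E\|\mu'-\mathbb E[\mu'\mid U]\|^2\le\mathbb E\operatorname{dist}(\mu',\mathcal C)^2.$$
Let $a_+$ and $a_-$ be the traces of the positive and negative parts of $(C_Z-C_{Z'})/m$. We have shown that $a_+\le h$, and by symmetry $a_-\le h'$. The first claim follows from
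$$\|C_Z-C_{Z'}\|_*=a_++a_-=|a_+-a_-|+2\min(a_+,a_-)$$
and $a_+-a_-=\operatorname{mse}(Z)-\operatorname{mse}(Z')$.

In the special case, Lemma 1 gives $h\le2s\log k'/m$ and $h'\le2s'\log k/m$. This proves (2). It also gives $hh'\le4\rho\rho'$, which proves (3). ∎

**Proof of Theorem 3.** (a) Draw the pairs $(Z^i,Y^i)$ independently. For any perfect matching $\tau$, put $u^i=\mu^i-\mu^{\tau(i)}$. Since $u^{\tau(i)}=-u^i$,
$$\begin{aligned}\frac1{2N}\sum_i\big\langle Y^i-Y^{\tau(i)},W(Y^i-Y^{\tau(i)})\big\rangle={}&\frac1N\sum_i\langle\xi^i,W\xi^i\rangle+\frac1{2N}\sum_i\langle u^i,Wu^i\rangle\\&+\frac1N\sum_i\big\langle\xi^i,W(2\mu^i-\mu^{\tau(i)}-Y^{\tau(i)})\big\rangle .\end{aligned}\tag{6}$$
The first term has mean $\frac1m\operatorname{tr}(WC_Z)$. The mean of the last term is at most $4\sqrt{g_Z(N)}$ in absolute value, however $\tau$ depends on the data. This is Lemma 8, with $U=\tau(i)$ and with $\omega$ the other $N-1$ pairs.

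Fix $\mathcal C$ with $|\mathcal C|\le k$, and group the questions by the point of $\mathcal C$ nearest to $\mu^i$. Let $\tau_0$ match within groups as far as possible and then match the at most $k$ leftovers, using only the $Z^i$. For $\tau_0$, the last term of (6) has mean zero. With $W=I$, the middle term has mean at most $2\mathbb E\operatorname{dist}(\mu,\mathcal C)^2+2k/N$. The optimal matching costs no more than $\tau_0$, so
$$\operatorname{mse}_N\le\operatorname{mse}(Z)+2\Delta_Z(k)+2k/N. \tag{7}$$
Now apply (6) with $W=I$ to the optimal matching. By (7),
$$\mathbb E\frac1{2N}\sum_i\|u^i\|^2\le2\Delta_Z(k)+\frac{2k}N+4\sqrt{g_Z(N)} .$$
This bounds the middle term of (6) for every $W$, and (a) follows. The special case uses Lemma 1.

(b) If $U$ takes at most $N$ values, then $(Z,U)$ has $kN$ types. By (7) at rung $N'$, we get $\operatorname{mse}(Z,U)\ge\operatorname{mse}_{N'}-2kN/N'$. Hence $g_Z(N)\le\operatorname{mse}(Z)-\operatorname{mse}_{N'}+2kN/N'$. Apply (a).

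(c) Over the stated scales, the nonnegative differences $D_k-D_{k^5}$ sum to at most one. All but $1/\varepsilon$ of them are therefore at most $\varepsilon$. At those scales, $g_Z(k^4)\le\operatorname{mse}(Z)-D_{k^5}\le2\varepsilon$. Apply (a). ∎

**Proof of Corollary 4.** The functions $j\mapsto\varphi_j(a^\top\theta_j+b)$, indexed by $(a,b)$, have pseudo-dimension at most $K+1$. Indeed, any $K+2$ indices admit a nontrivial relation $\sum_j\beta_j(\theta_j,1)=0$. If they were shattered, two complementary patterns and monotonicity would give parameters with
$$\beta_j\big((a-a')^\top\theta_j+b-b'\big)>0\quad\text{whenever }\beta_j\ne0.$$
These terms sum to zero, a contradiction.

Haussler [22] proved that a $[0,1]$-valued class of pseudo-dimension at most $V$ has an $L^1$ $\eta$-cover of size at most $e(V+1)(2e/\eta)^V$, under any probability measure. Apply this to the rescaled functions, with the uniform measure on models. It gives $\Delta_Z(k)\lesssim k^{-1/(K+1)}$. The first claim is now Theorem 3(a) with $k=\lceil N^{(K+1)/(K+2)}\rceil$. The second is Theorem 2 with $k=\lceil u^{-(K+1)}\rceil$. Both use Lemma 1.

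For the last claim, let $\varphi=2\Phi-1$, let $b=0$, and let $a$ be uniform on $\{\pm1\}^K$. Form $K$ families of size $s$, and give family $r$ the $r$th unit vector as its ability. Given $a$, each family independently copies one sign of mean $\varphi(a_r)$. Other models have ability zero and output independent fair signs. Unconditionally, the family signs are independent and fair, so $a'\equiv0$, $b'\equiv0$ is also an IRT null of reach $s$. The two verdicts are $\varphi(1)^2u$ apart. ∎

**Proof of Proposition 5.** For (a), deleting models increases neither the number of types nor the reach. Apply Theorem 2 to the shared models.

For (b), each estimated squared distance is an average of $m_0$ independent variables in $[0,4]$, given the questions. By Hoeffding's lemma, the expected maximum error over pairs of questions is at most $4\sqrt{\log N/m_0}$. Comparing the chosen matching with $\tau_0$ adds at most this amount to (7). The rest of the proof is unchanged, with the sampled models included in $\omega$. ∎

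### B.3 Proof of Theorem 7

**Step 0: Define the estimator.** Set
$$J=\lceil128/\varepsilon^2\rceil,\qquad\alpha=\varepsilon/8,\qquad\nu=n/(6J),\qquad\gamma=g_Z(n^2).$$
Let $d$ be the largest odd integer with $18^{dJ}\le n^{1/10}$, and take $c_r,q,B$ from Lemma 10. The assumption on $n$ gives $d\ge1$ and
$$d\nu\gtrsim\varepsilon^4n\log n,\qquad B^J\le n^{1/10},\qquad2^J(d+1)\le n^{1/10}. \tag{8}$$

Use $n_0=\lfloor n/3\rfloor$ questions as a reference sample $S$, and another $n_0$ as a test sample. From the rest, form $J$ batches of independent $\operatorname{Poisson}(\nu)$ sizes. Give each batch point an independent uniform time in $[0,1]$. If we run out of questions, output zero. By Chebyshev's inequality this has probability at most $6/n$. The final estimate will be bounded, so we may analyze the procedure as if the supply were unlimited.

Let $\Pi$ be the nearest-point projection onto the convex hull of $S$. For $x,y,f\in\mathcal B$, define
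$$H(x)=\{y:\langle x-\Pi x,\,y-\Pi x\rangle>\varepsilon\},\qquad A(y,f)=\{x:\ y\in H(x),\ \langle y-f,\,x-f\rangle>\varepsilon\}.$$
Put $V_J(y,f)=\Gamma(y-f)$. For $t=J,\dots,1$, let $r$ be the number of points of batch $t$ in $A(y,f)$, and let $x$ be the earliest of them. Define
$$V_{t-1}(y,f)=c_r\,V_t(y,f)+(1-c_r)\,V_t\big(y,\,f+\alpha(x-f)\big).$$
The second term is absent when $r=0$. The estimator averages $V(y):=V_0(y,\Pi y)$ over the test sample and clips each entry to $[-1,1]$. Clipping cannot increase the error. Each entry of $V(y)$ is at most $4B^J$ in absolute value.

In Steps 1–3 we condition on $S$.

**Step 1: The mean is a random walk.** Draw a fresh pair $(Z,Y)$ and start at $f_0=\Pi Y$. At step $t$, let $A=A(Y,f_{t-1})$. With probability $q(\nu P(A))$, stay put. Otherwise draw $X_t\sim P(\cdot\mid A)$ and move to $f_t=f_{t-1}+\alpha(X_t-f_{t-1})$.

In the recursion, $r$ is $\operatorname{Poisson}(\nu P(A))$, so $\mathbb Ec_r=q(\nu P(A))$. Given any $r\ge1$, the earliest point has law $P(\cdot\mid A)$. Also, $V_t$ is independent of batch $t$. Backward induction therefore gives
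$$\mathbb EV(Y)=\mathbb E\,\Gamma(Y-f_J). \tag{9}$$

**Step 2: The walk does not fit the residual.** Let $\zeta_W$ be the maximum of $|\langle\xi,Wx\rangle|$ over $x\in S\cup\{\mu\}$ and all points drawn by the walk. We claim that
$$\mathbb E\zeta_W\le3\sqrt\gamma. \tag{10}$$
Lemma 8 bounds the contribution of $S\cup\{\mu\}$ by $\sqrt\gamma$.

For the drawn points, use $1-q(x)\le Bx$. Given $(Z,Y)$ and the past, a step draws a point in a set $E$ with probability at most $B\nu P(E)$. Let $L=\lceil JB\nu\rceil$. Given $(Z,Y)$, the probability that any drawn point lies in $E$ is then at most
$$\min\{1,LP(E)\}\le2\big(1-(1-P(E))^L\big).$$
Take $E=\{x:|\langle\xi,Wx\rangle|>u\}$ and integrate over $u\ge0$. The expected maximum over drawn points is at most twice the expected maximum over $L$ independent samples from $P$. Since $2L\le n^2$, Lemma 8 bounds this by $2\sqrt\gamma$. This proves (10).

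**Step 3: The walk finds the prediction.** Put $\eta=\varepsilon/4$. Call the walk *clean up to time $t$* if $|\langle\xi,x\rangle|\le\eta$ for all $x\in S\cup\{\mu\}$ and all points drawn by time $t$. The same bound then holds on their convex hull, which contains $f_0,\dots,f_t$.

While the walk is clean, a move from $f$ toward $x\in A(Y,f)$ satisfies $\langle\mu-f,x-f\rangle>\varepsilon-2\eta=\varepsilon/2$. The move therefore lowers $\|f-\mu\|^2$ by at least $\alpha\varepsilon-4\alpha^2=\varepsilon^2/16$. So the distance to $\mu$ never increases, and there are at most $64/\varepsilon^2\le J/2$ moves.

Let $w_z=\Pr(Z=z)$, and define
$$a_z=\sup_{v\in\mathcal B}\mathbb E\Big[\max_{x\in S\cup\{v\}}|\langle\xi,x\rangle|\ \Big|\ Z=z\Big].$$
Lemma 8 gives $\mathbb Ea_Z\le\sqrt\gamma$. Call $z$ *good* if $a_z\le\eta/4$. Call step $t$ *active* if $Z$ is good, the walk is clean up to time $t-1$, and $\|f_{t-1}-\mu\|^2>9\varepsilon$.

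*Claim. At an active step, $P(A(Y,f_{t-1}))\ge w_Z/2$.*

Fix $Z=z$, $Y=y$ and $f_{t-1}=f$. Let $x=\mu+\xi'$ be an independent question of type $z$. Apply Markov's inequality with $v=y$ and with $v=f$. With probability at least $1/2$, we have $|\langle\xi',v\rangle|\le\eta$ for all $v\in S\cup\{y,f\}$. Assume this event. For $v=f$ and for $v=\Pi x$,
$$\langle y-v,x-v\rangle=\|\mu-v\|^2+\langle\xi,\mu-v\rangle+\langle\xi',y-v\rangle\ge\|\mu-v\|^2-\varepsilon. \tag{11}$$
For $v=f$, this exceeds $\varepsilon$. Next, projection onto a convex set satisfies
$$\|\Pi x-\Pi y\|^2\le\langle x-y,\Pi x-\Pi y\rangle=\langle\xi'-\xi,\Pi x-\Pi y\rangle\le4\eta=\varepsilon.$$
Since $\|\Pi y-\mu\|\ge\|f-\mu\|>3\sqrt\varepsilon$, we get $\|\Pi x-\mu\|>2\sqrt\varepsilon$. Now (11) with $v=\Pi x$ gives $y\in H(x)$. Thus $x\in A(y,f)$, which proves the claim.

By Lemma 10, the walk stays put at an active step with probability at most $4/(d\nu w_Z)$. The expected number of active steps without a move is therefore at most $4Jk/(d\nu)$.

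Suppose that $Z$ is good, the walk is clean throughout, and $\|f_J-\mu\|^2>9\varepsilon$. Then all steps are active, and at least $J/2$ of them have no move. By Markov's inequality, this has probability at most $8k/(d\nu)$. The type fails to be good with probability at most $16\sqrt\gamma/\varepsilon$. By (10), the walk fails to be clean with probability at most $12\sqrt\gamma/\varepsilon$. Hence
$$\mathbb E\|f_J-\mu\|^2\le9\varepsilon+\frac{112\sqrt\gamma}\varepsilon+\frac{32k}{d\nu}.$$
Also, $\mathbb E\langle\xi,W\mu\rangle=0$ and $|\langle\xi,Wf_J\rangle|\le\zeta_W$. Combining Lemma 9 with (8)–(10), we obtain, for every $S$,
$$\big\|\mathbb E[V(Y)\mid S]-C_Z\big\|_*\lesssim\varepsilon+\frac{\sqrt\gamma}\varepsilon+\frac k{\varepsilon^4n\log n}. \tag{12}$$

**Step 4: No question influences many walks.** Let $\psi(u)=\min\{1,u_+/\varepsilon\}$, and set
$$\delta=\sup_{\|v\|\le2,\ |c|\le2}\Big\{\mathbb E\psi(\langle v,Y\rangle-c)-\frac1{n_0}\sum_{x'\in S}\psi(\langle v,x'\rangle-c)\Big\}.$$
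This is a function of $S$. The affine functions here have Rademacher complexity at most $4/\sqrt{n_0}$. Symmetrization and the contraction inequality give $\mathbb E\delta\le8/(\varepsilon\sqrt{n_0})$.

Given $x\in\mathcal B$, take $v=x-\Pi x$ and $c=\langle v,\Pi x\rangle$. Then $\langle v,x'\rangle\le c$ for all $x'\in S$, so the empirical term vanishes. Consequently,
$$P(H(x))\le\delta\qquad\text{for every }x\in\mathcal B. \tag{13}$$

**Step 5: Bound the variance.** Fix $S$ and an entry $(j,\ell)$, and let $G=\int V(y)_{j\ell}\,dP(y)$. The batches form a Poisson process of triples $\omega=(t,u,x)$, consisting of a batch, a time and a point. Its intensity $\kappa$ equals $\nu\,du\,dP(x)$ in each batch. Write $D_\omega G$ for the change in $G$ when $\omega$ is added. The Poincaré inequality for Poisson processes [23, Chapter 18] states that
$$\operatorname{Var}G\le\mathbb E\int(D_\omega G)^2\,d\kappa(\omega).$$

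For fixed $y$, the recursion reaches at most $2^{t-1}$ states $f$ at step $t$. These states depend only on earlier batches. Adding $(t,u,x)$ can change $V(y)$ only if, for one of these states, $x\in A(y,f)$ and one of the following holds:

- batch $t$ has fewer than $d$ points in $A(y,f)$;
- the time $u$ precedes all points of batch $t$ in $A(y,f)$.

Indeed, if neither holds, then $c_r=c_{r+1}=0$ and the earliest point is unchanged. Call such a triple *pivotal for $y$*.

For one state, put $\lambda=\nu P(A(y,f))$. The triples of the first kind have expected $\kappa$-measure $\lambda\Pr(\operatorname{Poisson}(\lambda)<d)\le d$. Those of the second kind have expected measure $\int_0^1\lambda e^{-\lambda u}du\le1$. So the triples pivotal for $y$ have expected measure at most $2^J(d+1)$.

Let $b(\omega)=P\{y:\omega\text{ is pivotal for }y\}$. Then $|D_\omega G|\le8B^Jb(\omega)$. Being pivotal requires $y\in H(x)$, so $b(\omega)\le\delta$ by (13). By Fubini's theorem and (8),
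$$\operatorname{Var}(G\mid S)\le64B^{2J}\delta\;\mathbb E\Big[\int b\,d\kappa\ \Big|\ S\Big]\le64B^{2J}\delta\,2^J(d+1)\le64\,n^{3/10}\delta .$$
Averaging over $S$ gives $\mathbb E|G-\mathbb E[G\mid S]|\lesssim\varepsilon^{-1/2}n^{-1/10}\lesssim\varepsilon$.

**Step 6: Conclude.** Replacing the integral $G$ by the test average adds expected error at most $4B^J/\sqrt{n_0}\lesssim\varepsilon$ per entry. Combine this with Step 5, (12) and (1). ∎

### B.4 Proof of Theorem 6

Write $\sigma^2=s/m$ and $\rho=\sigma^2\log k$.

**Step 1: The upper bound in (4).** Assume $n\ge2$, since $R\le1$. Run exact $k$-means on the first $n_1=\lfloor n/2\rfloor$ questions. Condition on their types, and stack their outputs, predictions and residuals as $\mathbf Y=\boldsymbol\mu+\boldsymbol\xi$. Inner products of stacks are summed over questions. Each partition into at most $k$ groups defines an orthogonal projection $Q$, which replaces each row by its group mean. There are at most $k^{n_1}$ such projections.

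Consider a fixed group of $r$ questions, and let $S_t$ be the sum of its first $t$ residuals. By (5) and $\|\xi\|\le2$, for $\lambda\ge0$,
$$\mathbb E\big[e^{\lambda\|S_t\|^2}\mid S_{t-1}\big]\le\exp\big(4\lambda+(\lambda+2\sigma^2\lambda^2)\|S_{t-1}\|^2\big).$$
Iterate this $r$ times, starting from $\lambda_0=1/(8\sigma^2r)$. While the coefficient is at most $2\lambda_0$, it grows by at most $\lambda_0/r$ per step, so it never exceeds $2\lambda_0$. Hence $\mathbb Ee^{\lambda_0\|S_r\|^2}\le e^{1/\sigma^2}$. Multiplying over groups gives
$$\mathbb E\exp\big(\|Q\boldsymbol\xi\|^2/(8\sigma^2)\big)\le e^{k/\sigma^2}.$$
Put $G_Q=(I-Q)\boldsymbol\mu$. By (5),
$$\mathbb E\exp\big((-4\langle G_Q,\boldsymbol\xi\rangle-\|G_Q\|^2)/(8\sigma^2)\big)\le1.$$
Summing over $Q$ and applying Jensen's inequality yields
$$\mathbb E\max_Q\|Q\boldsymbol\xi\|^2\le8k+8n_1\rho,\qquad\mathbb E\max_Q\{-4\langle G_Q,\boldsymbol\xi\rangle-\|G_Q\|^2\}\le8n_1\rho .$$

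The optimal $Q$ fits at least as well as the partition into types, so $\|(I-Q)\mathbf Y\|^2\le\|\boldsymbol\xi\|^2$. Expanding gives $\|G_Q\|^2\le\|Q\boldsymbol\xi\|^2-2\langle G_Q,\boldsymbol\xi\rangle$. Therefore
$$\|Q\mathbf Y-\boldsymbol\mu\|^2=\|G_Q\|^2+\|Q\boldsymbol\xi\|^2\le3\|Q\boldsymbol\xi\|^2-4\langle G_Q,\boldsymbol\xi\rangle-\|G_Q\|^2,$$
and the right side has mean at most $24k+32n_1\rho$.

Let $\mathcal C\subset\mathcal B$ be the fitted centers. Let $w_z$ and $\hat w_z$ be the true and empirical type frequencies, and put $\Delta=\sum_zw_z\operatorname{dist}(\mu(z),\mathcal C)^2$. Chebyshev's inequality gives $\mathbb E(w_z-2\hat w_z)_+\le4/n_1$. Hence
$$\mathbb E\Delta\le\frac2{n_1}\mathbb E\|Q\mathbf Y-\boldsymbol\mu\|^2+\frac{16k}{n_1}\lesssim\rho+\frac kn.$$

Now fix $\mathcal C$. For a fresh question, let $F$ be the center nearest to $Y$, and let $a=\mathbb E\|F-\mu\|^2$. Comparing $F$ with the center nearest to $\mu$, and using Lemmas 8 and 1, we get
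$$a\le\Delta+2\mathbb E\langle\xi,F-\mu\rangle\le\Delta+2\sqrt{2\rho a}.$$
So $a\le2\Delta+8\rho$. Lemmas 8 and 9 give
$$\|\mathbb E\,\Gamma(Y-F)-C_Z\|_*\le a+2\sqrt{2\rho a}\lesssim\Delta+\rho.$$
Let $\widehat C$ average $\Gamma(Y-F)$ over the remaining questions. This adds expected error $O(n^{-1/2})$ per entry, and (1) completes the upper bound.

**Step 2: Two simple lower bounds.** Use Example 1 with $r=\min\{\lfloor\log_2k\rfloor,\lfloor m/s\rfloor\}$, and let $\pi$ cycle through each family. The two nulls generate the same data, so $R\ge rs/(2m)\gtrsim\min\{1,\rho\}$.

Next, arrange the models in $\lfloor m/2\rfloor$ pairs of twins. Take one live type of probability $\theta$, and one type on which all outputs are $+1$. Each twin entry of the verdict equals $\theta$. Even with the types revealed, this is estimation of a Bernoulli mean, so $R\gtrsim n^{-1/2}$.

**Step 3: The lower bound $\min\{1,k/(n\log k)\}$.** Step 2 covers the cases where $k$ is bounded or $m<4\lceil\log_2k\rceil$. We may therefore assume that $k$ is large and that at least half the models in Example 2 are twins. All $o(1)$ terms below are as $k\to\infty$, uniformly in $n$ and $m$. Set
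$$L=\lceil2\log k\rceil,\qquad x_1=\frac L{2e^2},\qquad x_0=\frac{x_1}{L^2+1},\qquad\Lambda=\frac{kx_0}8\asymp\frac k{\log k}.$$
Since $R$ is nonincreasing in $n$, it suffices to prove $R\gtrsim\Lambda/n$ for $n\ge\Lambda$.

*A signed measure.* By the extremal property of Chebyshev polynomials, a polynomial $F$ of degree at most $L$ with $|F|\le1$ on $[x_0,x_1]$ satisfies
$$|F(0)|\le T_L(1+2/L^2)\le\cosh2<4.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda=\lambda_+-\lambda_-$ on $[x_0,x_1]$ with total variation norm $\|\lambda\|\le4$ and
$$\int d\lambda=1,\qquad\int x^v\,d\lambda=0\quad(1\le v\le L). \tag{14}$$

*Two priors.* Draw two independent Poisson processes with intensities $\Lambda\lambda_\pm(dx)/x$. Each point $x$ becomes a type of *size* $x$. Under hypothesis $+$, the types from $\lambda_+$ are live and those from $\lambda_-$ are frozen, with independent uniform frozen signs. Under hypothesis $-$, the roles are reversed. Add one type of size $2n$, with a reserved label, on which all twins output $+1$. Let type probabilities be proportional to sizes.

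The expected number of Poisson points is at most $4\Lambda/x_0=k/2$. With probability $1-o(1)$ there are fewer than $k$, and we give them distinct uniformly random unreserved labels. The resulting null has $k$ types and reach 2. On the complementary event, use any fixed admissible law.

The total sizes $X_\pm$ of the two processes have means $\Lambda\|\lambda_\pm\|$ and variances at most $4\Lambda x_1=o(\Lambda^2)$. Under hypothesis $\pm$, each twin entry of the verdict is therefore
$$\frac{X_\pm}{2n+X_++X_-}=\frac{\Lambda\|\lambda_\pm\|}{2n+\Lambda\|\lambda\|}+o(\Lambda/n)$$
with probability $1-o(1)$. By (14), the two leading terms differ by at least $\Lambda/(6n)$.

*The priors are indistinguishable.* Let each type of size $x$ contribute $\operatorname{Poisson}(x)$ questions, and shuffle them. With probability $1-o(1)$ there are at least $n$ questions. The first $n$ are then independent draws from the chosen law.

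Record the following counts:

- the number of questions of the reserved type;
- the number of other types seen exactly once;
- for each $r\ge2$, the numbers of live types and of frozen types seen exactly $r$ times.

A type seen once produces uniform twin signs whether it is live or frozen. Thus, outside the exceptional events above, the data can be generated from these counts in the same way under both hypotheses.

The counts are independent Poisson variables. The first two have the same law under both hypotheses. For $r\ge2$, the hypotheses exchange the two means $\Lambda\int e^{-x}x^{r-1}/r!\,d\lambda_\pm$. The total variation distance between the count vectors is therefore at most
$$2\Lambda\sum_{r\ge2}\Big|\int\frac{e^{-x}x^{r-1}}{r!}\,d\lambda\Big|.$$
Expand $e^{-x}$. Every resulting monomial has degree $v\ge1$, and (14) removes those with $v\le L$. The distance is thus at most
$$8\Lambda\sum_{v>L}x_1^v\sum_{u+r=v+1}\frac1{u!\,r!}\le8\Lambda\sum_{v>L}\frac{(2x_1)^v}{v!}\le8\Lambda\sum_{v>L}e^{-v}=o(1).$$

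So no test distinguishes the hypotheses with success probability above $1/2+o(1)$. The average of the twin entries of any $\widehat C$ must therefore have expected error $\gtrsim\Lambda/n$ under one of the priors. Taking $\pi$ to exchange twins gives $R\gtrsim\Lambda/n$. This completes (4).

**Step 4: The equivalence.** Necessity follows from (4). For sufficiency, suppose that $\rho\to0$ and $k/(n\log k)\to0$. Then $n\to\infty$. Every subsequence has a further subsequence on which either $k/n\to0$ or $n=O(k)$.

In the first case, (4) gives $R\to0$. In the second case, $k\to\infty$ and $\log n/\log k\to1$. Then $k/(n\log n)\to0$, and Lemma 1 gives $g_Z(n^2)\le4s\log n/m\to0$ uniformly over the class. By Theorem 7, $\limsup R\lesssim\varepsilon$ for every $\varepsilon\in(0,1)$. Hence $R\to0$. ∎
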